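# The ambient dimension returns: ReLU nets and projections onto manifolds of unbounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cloninger and Klock showed that ReLU nets approximate and estimate compositions $f=g\circ\pi_{\mathcal M}$ at rates governed by the dimension $d$ of a manifold $\mathcal M\subset[0,1]^D$, provided that $\mathcal M$ has positive reach and the inputs stay in a tube around it. We ask what remains when the curvature bound is relaxed to a uniform $C^\kappa$ bound, $1\le\kappa\le2$, and errors are averaged over the cube. For $\alpha$-Hölder $g$ with $\alpha\le1$, the intrinsic regression rate survives, up to logarithms, if and only if $\kappa=2$ or $D=d+1$. For $\kappa<2$, no estimator based on $N$ samples beats the worst-case rate $N^{-2\alpha/(2\alpha+\underline d)}$, where
$$\underline d=\sum_{i=0}^{D-2}(1-\kappa/2)^{\lfloor i/d\rfloor}.$$
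Networks of polylogarithmic depth need $\varepsilon^{-\underline d/\alpha}$ parameters, up to logarithms, to reach accuracy $\varepsilon$. We prove upper bounds that match up to logarithms for curves, for $\kappa=1$, and for $D\le2d+1$. In the remaining cases we obtain an upper exponent which, like $\underline d$, tends to $2d/\kappa$ as $D\to\infty$.

**Keywords:** deep ReLU nets, intrinsic dimension, nearest-point projection, reach, minimax lower bounds

## 1 Introduction

A function of many variables can be easy to learn even if its inputs fill the ambient space, because it may depend on them only through a low-dimensional feature. Cloninger and Klock [6] made this precise for
$$f(x)=g(\pi_{\mathcal M}(x)),\qquad \pi_{\mathcal M}(x)\in\arg\min_{z\in\mathcal M}|x-z|,\tag{1}$$
where $\mathcal M$ is a $d$-dimensional manifold and $g$ is $\alpha$-Hölder. On a tube around $\mathcal M$, about $\varepsilon^{-d/\alpha}$ network parameters give accuracy $\varepsilon$, and least squares attains the rate $N^{-2\alpha/(2\alpha+d)}$ up to logarithms. Their constants depend on the reach of $\mathcal M$, and hence on its curvature.

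### 1.1 Main goals

For inputs that lie on $\mathcal M$, curvature is irrelevant: a bound on covering numbers already gives the intrinsic rate [13]. It is natural to hope that the reach is also a technical convenience in (1), and that a Lipschitz or Hölder-smooth manifold would do. Our goal is to decide this.

A manifold without a reach bound need not have a tube of any fixed width, and $\pi_{\mathcal M}$ may jump arbitrarily close to it. The projection is nevertheless unique almost everywhere. We therefore work on the whole cube and measure errors in $L_p$.

### 1.2 Motivating example

For small $r$ and $\kappa<2$, consider the space curve
$$s\mapsto\big(s,\ r^\kappa\sin(s/r),\ -r^\kappa\sin^2(s/r)\big).$$
It is bounded in $C^\kappa$ uniformly in $r$, and it swings back and forth across a parabolic ridge. An input above the ridge selects a period of the curve with its first coordinate and a phase with its second.

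A change of phase by $r^{1-\kappa/2}$ changes the squared distance by about $r^2$. At this resolution, about $r^{-2+\kappa/2}$ short arcs each attract their own region of inputs. Raising one arc by a multiple of $r^2$ diverts inputs from the matching arc of the next period, which moves their projections by about $r$.

Knowing $\pi_{\mathcal M}$ to accuracy $r$ thus takes $r^{-2+\kappa/2}$ bits, far more than $r^{-1}$. With another ambient coordinate, the construction can be repeated inside each arc.

### 1.3 Contributions

Throughout, $1\le d<D$, $\kappa\in[1,2]$ and $\alpha\in(0,1]$. We put
$$m=D-d-1,\qquad \rho=1-\frac\kappa2,\qquad \underline d=d+\sum_{i=1}^m\rho^{\lceil i/d\rceil}.\tag{2}$$
For the class of $C^\kappa$ manifolds defined in Section 2.1, we prove the following.

- For $\kappa<2$, approximation and regression are at least as hard as for Hölder functions of $\underline d$ variables (Theorems 3 and 6). Every additional ambient coordinate increases $\underline d$.
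- Networks of logarithmic depth achieve, up to logarithms, the rates of an explicit dimension $\overline d\le2d/\kappa$ (Theorems 4 and 6).
- The two dimensions agree if $d=1$, if $\kappa\in\{1,2\}$, or if $D\le2d+1$ (Lemma 2). We do not close the gap in the other cases.

| | $D=2$ | $D=3$ | $D=4$ | $D=5$ | $D\to\infty$ |
|---|---|---|---|---|---|
| $d=1,\ \kappa=2$ | 1 | 1 | 1 | 1 | 1 |
| $d=1,\ \kappa=3/2$ | 1 | 5/4 | 21/16 | 85/64 | 4/3 |
| $d=1,\ \kappa=1$ | 1 | 3/2 | 7/4 | 15/8 | 2 |
| $d=2,\ \kappa=3/2$ | | 2 | 9/4 | 5/2 | 8/3 |

*Table 1: Some values of the effective dimension. The upper and lower bounds agree in every entry.*

### 1.4 Related work

The closest work is [6]. Estimators for compositions with a projection onto a curve or a manifold are developed in [10, 15, 19, 20]. Rates for networks on domains of low Minkowski dimension appear in [13], and [12] combines such domains with compositions of Hölder maps. These two works do not cover our setting, where the domain is full-dimensional and the inner map is discontinuous. We know of no earlier sharp rate for (1) without a curvature bound.

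Several ingredients have precedents. Chazal, Cohen-Steiner and Mérigot [5] proved that projections are stable in $L_1$, with exponent $1/2$, under Hausdorff perturbations of the set. Lemma 1 is a version of their principle. Our prototype problem is related to polytope approximation [4, 7]. Lemma 9 adapts the engulfing property of Macbeath regions [2], the pairing of regions with their polars [1], and Minty's parametrization of monotone sets [11]. The nested oscillations recall those of Nash [14]. The passage from VC dimension to $L_p$ lower bounds follows the idea used in [17]. The new steps are the nested construction for projections and a count of nearest-point regions that uses the flatness of $\mathcal M$ at all scales.

### 1.5 Organization of the paper

Section 2 defines the model and the exponents. Sections 3 and 4 state the approximation and estimation results. Sections 5 and 6 prove them.

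### 1.6 General notation

We write $|\cdot|$ for the Euclidean norm and for cardinality, and $[K]=\{1,\dots,K\}$. The polar of a set $S$ is $S^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in S\}$. The packing number $\mathcal P(\ell,\mathcal M)$ is the largest size of a subset of $\mathcal M$ with pairwise distances greater than $\ell$. All $L_p$ norms refer to Lebesgue measure on $[0,1]^D$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $D,\kappa,\alpha$ and on the constant $\Lambda$ below.

## 2 Preliminaries

### 2.1 Manifolds without a curvature bound

Fix $\Lambda\ge1$.

**Model.** The class $\mathcal F_\kappa$ consists of all functions (1) on $[0,1]^D$ with the following properties. The set $\mathcal M\subset[0,1]^D$ is a compact connected $d$-dimensional $C^1$ submanifold without boundary, with tangent spaces $T_z$. It satisfies
$$\mathcal P(\ell,\mathcal M)\le\Lambda\ell^{-d}\qquad(0<\ell\le1),\tag{3}$$
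and, for all $z,z'\in\mathcal M$ and $v\in T_z$,
$$\operatorname{dist}(z'-z;T_z)\le\Lambda|z'-z|^\kappa,\qquad \operatorname{dist}(z+v;\mathcal M)\le\Lambda|v|^\kappa.\tag{4}$$
The link $g:\mathcal M\to[0,1]$ satisfies $|g(z)-g(z')|\le|z-z'|^\alpha$.

Condition (4) is Taylor's estimate for a manifold that is locally a graph with bounded $C^{1,\kappa-1}$ norm. For $\kappa=2$, its first part is Federer's criterion for reach at least $1/(2\Lambda)$ [8, Theorem 4.18], and its second part follows from the resulting bound on the curvature of geodesics. Thus $\kappa=2$ gives the manifolds of [6]. For $\kappa=1$, condition (4) is automatic.

We measure how far $z\in\mathcal M$ is from being nearest to $x$ by
$$\Delta(x,z)=|x-z|^2-\operatorname{dist}(x;\mathcal M)^2=\max_{z'\in\mathcal M}\big(2\langle x-z,z'-z\rangle-|z'-z|^2\big).\tag{5}$$
This function is nonnegative and convex in $x$, and $\Delta(z,z)=0$.

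**Lemma 1.** *Let $\mathcal M\subset[0,1]^D$ be nonempty and compact, and let $0<\delta\le1/2$. Then $\pi_{\mathcal M}(x)$ is unique for almost every $x\in[0,1]^D$, and*
$$r_\delta(x)=\max\{|z-\pi_{\mathcal M}(x)|:z\in\mathcal M,\ \Delta(x,z)\le\delta\}$$
*satisfies $\|r_\delta\|_{L_2}^2\lesssim\delta\log(1/\delta)$.*

The proof is given in Section 5.3.

### 2.2 The upper exponent

Let $e=d(2-\kappa)/\kappa$. Let $\Sigma:\mathbb R\to\mathbb R$ be the continuous function, affine between consecutive integers, such that
$$\Sigma(t)=t\quad(t\le0),\qquad 2\Sigma(l)=e+\Sigma(l-e)\quad(l=0,1,2,\dots).\tag{6}$$
If $e<1$, the value $\Sigma(l)$ occurs on both sides, but it is still uniquely determined. Define
$$\overline d=d+\min\{m\rho,\ \Sigma(m)\}.$$

**Lemma 2.** *We have $\overline d\le2d/\kappa$, and $\underline d\to2d/\kappa$ as $D\to\infty$. If $d=1$, $\kappa\in\{1,2\}$, or $D\le2d+1$, then $\overline d\le\underline d$.*

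*Proof.* The maximum of $\Sigma$ on $(-\infty,m]$ is attained at an integer $l\ge0$. There (6) gives $2\Sigma(l)\le e+\Sigma(l)$, so $\overline d\le d+e=2d/\kappa$. The limit of $\underline d$ is $d/(1-\rho)=2d/\kappa$.

If $D\le2d+1$ or $\kappa=2$, then $\underline d=d+m\rho$. If $d=1$, then $e\le1$ and $e/(1+e)=\rho$, so (6) reads $\Sigma(l)=\rho(1+\Sigma(l-1))$. If $\kappa=1$, it reads $\Sigma(l)=(d+\Sigma(l-d))/2$. In both cases induction gives $\Sigma(m)=\sum_{i\le m}\rho^{\lceil i/d\rceil}$. ∎

The inequality $\underline d\le\overline d$ always holds. It is clear for $\kappa=2$ and follows from Theorems 3 and 4 for $\kappa<2$.

### 2.3 ReLU nets

As in [6], $L(\Phi)$, $W(\Phi)$, $P(\Phi)$ and $B(\Phi)$ denote the depth, the width, the number of nonzero parameters and the largest parameter magnitude of a ReLU net $\Phi$. We use two facts.

First, a binary tree built from $\min\{a,b\}=(a)_+-(-a)_+-(a-b)_+$ computes the minimum of $K\ge2$ numbers with depth $O(\log K)$ and $O(K)$ bounded parameters.

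Second, the thresholded outputs of a fixed ReLU architecture with $P\ge2$ parameters and $L$ layers form a class of VC dimension $O(PL\log P)$ [3].

## 3 Approximation theory

### 3.1 Lower bound

**Theorem 3.** *Let $1\le\kappa<2$ and $\Lambda\ge\Lambda_0(D)$, and let $\varepsilon>0$ be sufficiently small. Suppose that for every $f\in\mathcal F_\kappa$ there is a ReLU net with $L(\Phi)\le L$, $P(\Phi)\le P$ and $\|f-\Phi\|_{L_1}\le\varepsilon$, where $P\ge2$. Then*
$$PL\log P\gtrsim\varepsilon^{-\underline d/\alpha}.$$

The weights are unrestricted, and the architecture may depend on $f$. The manifolds in the proof are $C^\infty$. They are small $C^{1,\kappa-1}$ perturbations of one fixed manifold (small $C^1$ perturbations if $\kappa=1$).

### 3.2 Upper bound

**Theorem 4.** *Let $1\le\kappa\le2$. For every $f\in\mathcal F_\kappa$ and $\varepsilon\in(0,1/2)$ there is a ReLU net $\Phi$ with values in $[0,1]$ such that $\|f-\Phi\|_{L_p}\le\varepsilon$ for all $1\le p\le2/\alpha$, and*
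$$L(\Phi)\lesssim\log(1/\varepsilon),\qquad W(\Phi),\,P(\Phi)\lesssim\varepsilon^{-\overline d/\alpha}\log^{2+\overline d/2}(1/\varepsilon),\qquad B(\Phi)\lesssim\varepsilon^{-3/\alpha}.$$

The network is a continuous nearest-prototype rule. Its size is controlled by the following geometric result.

**Theorem 5.** *Let $\mathcal M$ be as in the Model and let $0<\delta\le1/4$. There is a set $Z\subset\mathcal M$ with $|Z|\lesssim\delta^{-\overline d/2}\log^2(1/\delta)$ such that*
$$\operatorname{dist}(x;Z)^2\le\operatorname{dist}(x;\mathcal M)^2+\delta\qquad\text{for all }x\in[0,1]^D.$$

**Proof sketch.** The inputs for which $z$ is almost nearest form a convex cell. We keep a maximal set of points whose cells are essentially different.

A patch of $\mathcal M$ of size $\ell$ lies in a slab of thickness $\ell^\kappa$. Its cells lie in a transverse slab of thickness $\ell^{\kappa-1}$. A volume argument in these two slabs bounds a weighted count of the cells, with a weight that depends on the shape of the cell and on $\ell$. A cell can have a very small weight at one scale, but we show that it cannot do so at all scales.

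## 4 Implications for empirical risk minimization

### 4.1 Regression

We observe $N$ independent copies of $(X,Y)$, where $Y=f(X)+\zeta$ and $\zeta\sim\mathcal N(0,1)$ is independent of $X\in[0,1]^D$. Let $\hat\Phi_N$ minimize the empirical squared loss among networks that map the cube into $[0,1]$ and obey the size bounds of Theorem 4 with $\varepsilon=N^{-\alpha/(2\alpha+\overline d)}$.

**Theorem 6.** *Let $N$ be sufficiently large.*

*(a) If $1\le\kappa\le2$ and $X$ has a density bounded by $\Lambda$, then*
$$\sup_{f\in\mathcal F_\kappa}\mathbb E\big(\hat\Phi_N(X)-f(X)\big)^2\lesssim N^{-\frac{2\alpha}{2\alpha+\overline d}}\log^CN.$$

*(b) If $1\le\kappa<2$, $\Lambda\ge\Lambda_0(D)$ and $X$ is uniform on the cube, then every estimator $\hat f$ satisfies*
$$\sup_{f\in\mathcal F_\kappa}\mathbb E\|\hat f-f\|_{L_2}^2\gtrsim N^{-\frac{2\alpha}{2\alpha+\underline d}}.$$

**Corollary 7.** *Let $X$ be uniform and $\Lambda\ge\Lambda_0(D)$. Up to logarithmic factors:*

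1. *The rate $N^{-2\alpha/(2\alpha+d)}$ is attainable over $\mathcal F_\kappa$ if and only if $\kappa=2$ or $D=d+1$.*
2. *Let $\kappa<2$. If $d=1$, $\kappa=1$, or $D\le2d+1$, the minimax rate is $N^{-2\alpha/(2\alpha+\underline d)}$, and $\hat\Phi_N$ attains it.*

For example, take $\alpha=\kappa=d=1$. The minimax rate is $N^{-2/3}$ in the plane, $N^{-4/7}$ in $\mathbb R^3$ and $N^{-8/15}$ in $\mathbb R^4$.

### 4.2 Context and limitations

The loss of adaptivity does not come from locating jumps of $f$. In the proof of the lower bounds, all errors are counted on one set of volume $\gtrsim1$, on which the targets are uniformly $\alpha$-Hölder. The link is also the same for all of them. The difficulty lies in learning which part of $\mathcal M$ attracts which inputs.

The lower bounds are worst-case statements, and the hard manifolds depend on $\varepsilon$ or $N$. They are consistent with [6], whose guarantees concern a tube and have constants that depend on the reach. We do not track the dependence of constants on $D$, and we do not address the computation of $\hat\Phi_N$.

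The exact exponent remains undetermined when $d\ge2$, $1<\kappa<2$ and $D>2d+1$ hold together. For instance, $(d,D,\kappa)=(2,6,4/3)$ gives $\underline d=25/9$ and $\overline d=23/8$.

## 5 Proofs for Section 3

### 5.1 Proof of Theorem 3

Both lower bounds rest on one family of targets.

**Proposition 8.** *Let $1\le\kappa<2$ and $\Lambda\ge\Lambda_0(D)$. For all small $h>0$ there are an index set $I$ of size $K\asymp h^{-\underline d/2}$, disjoint sets $A_{\mathbf i}\subset[0,1]^D$ of volume $\asymp1/K$, a number $\gamma\asymp h^{\alpha/2}$, and functions $f_\sigma\in\mathcal F_\kappa$, $\sigma\in\{0,1\}^I$, such that*
$$0\le f_\sigma\le\gamma,\qquad f_\sigma=\gamma\sigma_{\mathbf i}\ \text{ on }A_{\mathbf i}\quad(\mathbf i\in I).$$

*Proof.* Move the origin to the center of the cube, and write $\mathbb R^D=\mathbb R^d\times\mathbb R^m\times\mathbb R$. Fix a smooth closed connected $d$-manifold $\mathcal M_0$ in the interior of the cube that coincides with $\mathbb R^d\times\{0\}$ inside a ball $B_{c_0}(0)$, where $c_0<1/4$. A sphere with a flattened cap will do. Put $t_0=c_0/(20\sqrt D)$.

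Let $1/\eta$ be a large even integer. In Steps 1–4, constants do not depend on $\eta$. We fix $\eta$ first and then take $h$ small.

**1. Scales.** For $1\le k\le m+1$ set
$$n_k=\lfloor\eta h^{-\rho^k/2}\rfloor,\qquad \ell_0=\eta\sqrt h,\qquad \ell_k=\frac{\ell_{k-1}}{4n_k}.$$
Since $\rho>0$, all $n_k$ are positive for small $h$. From $1-\rho=\kappa/2$ we get $\ell_{k-1}\ge4^{-m}\eta h^{(1-\rho^k)/\kappa}$. Together with $\rho\le1/2$, this gives
$$hn_k^2\le C\eta^{2-\kappa}\ell_{k-1}^\kappa,\qquad hn_k^4\le\eta^4.\tag{7}$$

Write $m=m_1+\dots+m_d$ with $m_j\in\{\lfloor m/d\rfloor,\lceil m/d\rceil\}$. Label the coordinates of $\mathbb R^m$ by the pairs $(j,k)$ with $j\in[d]$ and $1\le k\le m_j$.

**2. Sites and their digits.** An index $\mathbf i\in I$ consists of integers $0\le i_{j0}\le t_0/\sqrt h$ and $0\le i_{jk}<n_k$. Its site $s_{\mathbf i}\in\mathbb R^d$ has coordinates
$$(s_{\mathbf i})_j=i_{j0}\sqrt h+\sum_{k=1}^{m_j}i_{jk}\ell_k.$$
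Downward induction shows that $\sum_{k'>k}i_{jk'}\ell_{k'}\le\ell_k/4$ for $0\le k\le m_j$.

Given $\sigma$, put $s_{\mathbf i}^\sigma=s_{\mathbf i}+(\sigma_{\mathbf i}\ell_0,0,\dots,0)$. Let $Q_{\mathbf i}$ be the box centered at $s_{\mathbf i}^\sigma$ with half-width $\ell_{m_j}/8$ in coordinate $j$. The centers are distinct points of the lattice $\prod_j\ell_{m_j}\mathbb Z$, so the boxes are disjoint.

Fix a smooth 1-periodic function $\vartheta$ with $\vartheta(t)=t$ on $[-1/4,1/2]$. Define $u:\mathbb R^d\to\mathbb R^m$ by
$$u_{jk}(s)=4n_k\,\vartheta(s_j/\ell_{k-1}).$$
Each scale is an integer multiple of all finer ones, so $u$ reads off the digits:
$$u(s_{\mathbf i}^\sigma)=u(s_{\mathbf i}),\qquad u_{jk}(s_{\mathbf i})-i_{jk}\in[0,\tfrac14],\qquad u_{jk}-i_{jk}\in[-\tfrac18,\tfrac38]\ \text{ on }Q_{\mathbf i}.\tag{8}$$

**3. The manifolds.** Place in each $Q_{\mathbf i}$ a rescaled copy of a fixed smooth bump with values in $[0,1]$ and value 1 at the center. Call the sum $\chi_\sigma$. Define $\varphi:\mathbb R^d\to\mathbb R^m\times\mathbb R$ by
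$$\varphi(s)=h\Big(\big(n_ku_{jk}(s)\big)_{j,k},\ \chi_\sigma(s)-|u(s)|^2\Big).$$

Each component of $\varphi$ is a sum of at most $m+1$ functions $F$ that satisfy, for some $\ell\le\ell_0$,
$$\|\nabla^\nu F\|_\infty\le C\eta^{2-\kappa}\ell^{\kappa-\nu}\qquad(\nu=0,1,2).$$
For $hn_ku_{jk}$ and $hu_{jk}^2$, this is (7) with $\ell=\ell_{k-1}$. For $h\chi_\sigma$, it is (7) with $k=m+1$ and $\ell=\ell_m$. It follows that
$$|\nabla F(s)-\nabla F(s')|\le C\eta^{2-\kappa}\ell^{\kappa-1}\min\{1,|s-s'|/\ell\}\le C\eta^{2-\kappa}|s-s'|^{\kappa-1}.$$

Take a smooth cutoff $\psi$ supported in $B_{c_0}(0)$ and equal to 1 on $B_{c_0/2}(0)$. Set
$$\Theta(x)=x+\psi(x)\big(0,\varphi(x_1,\dots,x_d)\big),\qquad \mathcal M_\sigma=\Theta(\mathcal M_0).$$
For small $\eta$ we have $\|\nabla\Theta-\mathrm{Id}\|\le1/2$ and
$$|\Theta(x')-\Theta(x)-\nabla\Theta(x)(x'-x)|\le|x'-x|^\kappa.$$
Thus $\Theta$ is a bi-Lipschitz diffeomorphism. The fixed manifold $\mathcal M_0$ satisfies (3) and (4), and these two estimates transfer both conditions to $\mathcal M_\sigma$ with a constant $\Lambda_0(D)$. For small $h$, $\mathcal M_\sigma$ lies in the cube.

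**4. Nearest points.** Let $A_{\mathbf i}$ consist of the points
$$x=\big(\xi,\ (2ty_{jk}/n_k)_{j,k},\ t\big),\qquad \|\xi-s_{\mathbf i}\|_\infty\le\ell_0,\quad\|y-u(s_{\mathbf i})\|_\infty\le\eta,\quad t_0\le t\le2t_0.$$
This set does not depend on $\sigma$. For $x\in A_{\mathbf i}$ we have $|x|\le4t_0\sqrt D$. Since $\|\varphi\|_\infty\to0$ as $h\to0$, every nearest point of $\mathcal M_\sigma$ has norm at most $9t_0\sqrt D$ and has the form $(s,\varphi(s))$.

Complete the square in $u(s)$. Up to a term independent of $s$, the quantity $h^{-1}|x-(s,\varphi(s))|^2$ equals
$$\Psi(s)=\frac{|\xi-s|^2}h+2t|u(s)-y|^2+2t\big(1-\chi_\sigma(s)\big)+\frac{|\varphi(s)|^2}h.$$
All four terms are nonnegative. The last is at most $C\eta^4$ by (7). Hence (8) gives $\Psi(s_{\mathbf i}^\sigma)\le C\eta^2$. If $s\notin Q_{\mathbf i}$, one of three cases occurs.

- The point $s$ lies in no box. Then the third term is at least $2t_0$.
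- It lies in $Q_{\mathbf i'}$ with $i'_{j0}\ne i_{j0}$ for some $j$. Then $|\xi-s|\ge\sqrt h-3\ell_0\ge\sqrt h/2$, and the first term is at least $1/4$.
- It lies in $Q_{\mathbf i'}$ with $i'_{jk}\ne i_{jk}$ for some $j$ and $k\ge1$. Then $|u_{jk}(s)-y_{jk}|\ge5/8-\eta\ge1/2$ by (8), and the second term is at least $t_0/2$.

For small $\eta$, every nearest point therefore has $s\in Q_{\mathbf i}$. In particular, the sets $A_{\mathbf i}$ are disjoint.

**5. The link.** Now regard $\eta$ as a constant. Let $G:\mathbb R\to[0,1]$ be 2-periodic and 2-Lipschitz, with $G=0$ on $[-1/8,3/8]$ and $G=1$ on $[7/8,11/8]$. Put
$$\gamma=\ell_0^\alpha/2,\qquad g(z)=\gamma\,G(z_1/\ell_0).$$
Then $g$ is $\alpha$-Hölder with constant 1. On $Q_{\mathbf i}$ we have
$$s_1/\ell_0\in i_{10}/\eta+\sigma_{\mathbf i}+[-1/8,3/8],$$
and $i_{10}/\eta$ is even. Hence $f_\sigma=g\circ\pi_{\mathcal M_\sigma}$ equals $\gamma\sigma_{\mathbf i}$ on $A_{\mathbf i}$. Finally,
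$$K\asymp\frac1{\operatorname{Vol}(A_{\mathbf i})}\asymp h^{-d/2}\prod_{j=1}^d\prod_{k=1}^{m_j}n_k\asymp h^{-\underline d/2}.\qquad∎$$

Two different sets $A_{\mathbf i}$ are separated by $\gtrsim\min\{\sqrt h,1/n_1\}=\sqrt h$. Thus the $f_\sigma$ are uniformly $\alpha$-Hölder on $\bigcup_{\mathbf i}A_{\mathbf i}$, as claimed in Section 4.2.

**Proof of Theorem 3.** Choose $h$ so that $\gamma=C_1\varepsilon$ with $C_1$ large. Then $K\asymp\varepsilon^{-\underline d/\alpha}$. Let $\Phi_\sigma$ approximate $f_\sigma$, and draw one uniform point $X_{\mathbf i}$ from each $A_{\mathbf i}$.

By Markov's inequality, the expected number of indices with $\mathbf 1\{\Phi_\sigma(X_{\mathbf i})>\gamma/2\}\ne\sigma_{\mathbf i}$ is at most $CK\varepsilon/\gamma\le K/16$. Averaging over $\sigma$, we can fix the points so that at least half of all $\sigma$ have at most $K/8$ errors. A Hamming ball of radius $K/8$ has at most $2^{0.55K}$ elements. For large $K$, the networks therefore realize at least $2^{K/3}$ patterns on these points.

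After deleting units without outgoing weights, each network has at most $P$ hidden units. This leaves $2^{O(P\log P)}$ architectures. Choose an integer $V\asymp PL\log P$ such that there are at most $2^V$ of them and each has VC dimension at most $V$. If $K>V$, Sauer's lemma gives $2^{K/3}\le(6K/V)^V$. In either case $K\lesssim V$. ∎

### 5.2 Proof of Theorem 5

Let $\Omega=[-1,2]^D$. The *cell* of $z\in\mathcal M$ is the convex body
$$V_z=\{x\in\Omega:\Delta(x,z)\le\delta\}.$$
It contains $B_{\sqrt\delta}(z)$. By John's theorem [9] we can fix a point $x_z$ and an origin-centered ellipsoid $S_z$ such that
$$x_z+S_z\subset V_z\subset x_z+DS_z.$$
Put $\Gamma(z,z')=\Delta(x_z,z')+\Delta(x_{z'},z)$. Call $Z\subset\mathcal M$ *separated* if $\Gamma(z,z')\ge4\delta$ for all distinct $z,z'\in Z$.

**Lemma 9.**

*(a) For $z,z'\in\mathcal M$ and $x\in V_z$ we have $\Delta(x,z')\le(D+1)(\Gamma(z,z')+\delta)$.*

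*(b) There is $c_1=c_1(D)>0$ such that, for every separated $Z$ and every positive definite matrix $T$, the sets*
$$x_z+Tz+c_1\big(S_z+\delta TS_z^\circ\big),\qquad z\in Z,$$
*are pairwise disjoint.*

*Proof.* Write $\Gamma=\Gamma(z,z')$. The function $\lambda(x)=\Delta(x,z')-\Delta(x,z)$ is affine with gradient $2(z-z')$. It is at least $-\delta$ on $x_z+S_z$ and at most $\Gamma$ at $x_z$. Since $S_z$ is symmetric,
$$2|\langle\xi,z-z'\rangle|\le\Gamma+\delta\qquad(\xi\in S_z).\tag{9}$$
For $x\in V_z\subset x_z+DS_z$ we obtain $\Delta(x,z')\le\delta+\lambda(x)\le\delta+\Gamma+D(\Gamma+\delta)$. This proves (a).

Let $t=(D+1)(\Gamma+\delta)/\delta$. By (a) and convexity, $z'+(x-z')/t\in V_{z'}$ for every $x\in V_z$. Since $V_{z'}-V_{z'}\subset2DS_{z'}$, it follows that
$$x-x_{z'}\in3Dt\,S_{z'}\qquad(x\in V_z).\tag{10}$$

Now suppose that $\Gamma\ge4\delta$, and let $c_1\le1$. Take $\xi\in c_1S_z$ and $\zeta\in c_1\delta S_z^\circ$, and likewise $\xi',\zeta'$ for $z'$. Set
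$$U=x_z+\xi-x_{z'}-\xi',\qquad U'=z+\zeta-z'-\zeta'.$$
We have $2\langle x_z-x_{z'},z-z'\rangle=\lambda(x_z)-\lambda(x_{z'})\ge\Gamma-2\delta\ge\Gamma/2$. By (10) and its counterpart with $z$ and $z'$ exchanged, $U$ belongs to both $(3Dt+1)S_z$ and $(3Dt+1)S_{z'}$. Together with (9), this gives
$$\langle U,U'\rangle\ge\frac\Gamma4-c_1(\Gamma+\delta)-2c_1(3Dt+1)\delta.$$
The right side is positive if $c_1$ is small enough in terms of $D$. A common point of two sets in (b) would give $U=-TU'$ and hence $\langle U,U'\rangle\le0$. ∎

It remains to bound the size of a separated set. We first count points with $1/2\le\operatorname{diam}V_z\le3\sqrt D$, which we call *points of unit size*. The others will be reduced to this case by dilation.

To allow this, Lemmas 10–12 assume only that $\delta\le1/4$, that (4) holds, that $\Omega$ is a convex body containing the 1-neighborhood of $\mathcal M$, and that
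$$\mathcal P(\ell,\mathcal M)\le A\ell^{-d}\qquad(0<\ell\le1).$$
Their constants do not depend on $A$ or $\Omega$.

Let $P_z$ be the orthoprojector onto $T_z$. For $\ell\in J:=[\delta^{1/\kappa},1]$ define
$$R_{z,\ell}=\ell^{1-\kappa}P_z+P_z^\perp,\qquad \theta(\ell)=\delta\ell^{-\kappa}\in[\delta,1].$$

**Lemma 10.** *Let $z\in\mathcal M$ and $\ell\in J$.*

*(a) If $z$ has unit size, then $|R_{z,\ell}(x-z)|\lesssim1$ for all $x\in V_z$.*

*(b) The ellipsoid $R_{z,\ell}S_z$ contains a ball of radius $\gtrsim\min\{\delta^\rho,\sqrt\delta\,\ell^{1-\kappa}\}$.*

*(c) If $z_0\in\mathcal M$ and $|z-z_0|\le\ell$, then $R_{z_0,\ell}R_{z,\ell}^{-1}$ and its inverse have norm $\lesssim1$.*

*Proof.* (a) Let $v\in T_z$ have length $\delta^{1/\kappa}$ and point along $P_z(x-z)$. By (4) there is $z'\in\mathcal M$ with $|z'-z-v|\le\Lambda\delta$. We have $|x-z|\lesssim1$ and $|z'-z|^2\lesssim\delta^{2/\kappa}\le\delta$. Hence (5) gives
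$$\delta\ge2\delta^{1/\kappa}|P_z(x-z)|-C\delta.$$
Therefore $|P_z(x-z)|\lesssim\delta^{1-1/\kappa}\le\ell^{\kappa-1}$.

(b) Suppose that $|P_z\xi|\le c\sqrt\delta$ and $|P_z^\perp\xi|\le c\delta^\rho$, with $c=1/(2+2\Lambda)$. For $z'\in\mathcal M$ and $r=|z'-z|$, condition (4) gives
$$2\langle\xi,z'-z\rangle\le2c\sqrt\delta\,r+2c\Lambda\delta^{1-\kappa/2}r^\kappa\le\max\{\delta,r^2\}.$$
By (5), $z+\xi\in V_z$. Thus $\xi\in2DS_z$, and (b) follows.

(c) Given $v\in T_z$ with $|v|=\ell$, choose $z'\in\mathcal M$ with $|z'-z-v|\le\Lambda\ell^\kappa$. Then $|z'-z_0|\lesssim\ell$, so
$$|P_{z_0}^\perp v|\le\Lambda\ell^\kappa+|P_{z_0}^\perp(z'-z_0)|+|P_{z_0}^\perp(z-z_0)|\lesssim\ell^\kappa.$$
Hence $\|P_zP_{z_0}^\perp\|=\|P_{z_0}^\perp P_z\|\lesssim\ell^{\kappa-1}$. In the expansion of $R_{z,\ell}R_{z_0,\ell}^{-1}$, the only term whose norm could exceed 1 is $\ell^{1-\kappa}P_zP_{z_0}^\perp$, and it is bounded. Exchanging $z$ and $z_0$ bounds the inverse. ∎

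By Lemma 10(a), there is a constant $c_2>0$ such that $c_2R_{z,\ell}S_z$ lies in the unit ball whenever $z$ has unit size and $\ell\in J$. Denote its semi-axes by
$$a_1(\ell)\le\dots\le a_D(\ell)\le1,$$
suppressing $z$ in the notation. They are continuous in $\ell$, and for $\ell'\le\ell$ they satisfy
$$a_i(\ell)\le a_i(\ell')\le(\ell/\ell')^{\kappa-1}a_i(\ell).\tag{11}$$
Put $\nu=\prod_ia_i(1)$. The determinant of $R_{z,\ell}$ and the lower bound on $\operatorname{diam}V_z$ give
$$\prod_{i=1}^Da_i(\ell)=\nu\,\ell^{-d(\kappa-1)},\qquad a_D(\ell)\gtrsim1.\tag{12}$$

Define the weights
$$w(z,\ell)=\ell^d\prod_{i=1}^D\min\Big\{1,\max\Big\{a_i(\ell),\frac{\theta(\ell)}{a_i(\ell)}\Big\}\Big\},\qquad w(z)=\max_{\ell\in J}w(z,\ell).$$

**Lemma 11.** *Every separated set $Z$ of points of unit size satisfies $\sum_{z\in Z}w(z)\lesssim A\log(1/\delta)$.*

*Proof.* Fix $\ell\in J$, and cover $\mathcal M$ by at most $A\ell^{-d}$ closed balls of radius $\ell$ centered on $\mathcal M$. Consider one ball, with center $z_0$, and put $R=R_{z_0,\ell}$.

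Use Lemma 9(b) with $T=\ell^{-\kappa}R^{-2}$. Apply $R$ to the disjoint sets and translate them by a common vector. Since $(RS_z)^\circ=R^{-1}S_z^\circ$, they become
$$y_z+c_1\big(RS_z+\theta(\ell)(RS_z)^\circ\big),\qquad y_z=R(x_z-z_0)+\ell^{-\kappa}R^{-1}(z-z_0).$$

Let $|z-z_0|\le\ell$. Lemma 10(a),(c) gives $|R(x_z-z)|\lesssim1$. Moreover $|R(z-z_0)|\le\ell^{2-\kappa}\le1$, and (4) gives $\ell^{-\kappa}|R^{-1}(z-z_0)|\le1+\Lambda$. Hence $|y_z|\lesssim1$.

By Lemma 10(c), the ellipsoid $RS_z$ has semi-axes $\asymp a_i(\ell)$. Its polar has the same principal directions and reciprocal semi-axes. The set belonging to $z$ therefore contains a box centered at $y_z$ with side lengths
$$\asymp\min\{1,\max\{a_i(\ell),\theta(\ell)/a_i(\ell)\}\}.$$
These boxes are disjoint and lie in a ball of bounded radius, so their volumes sum to $O(1)$.

Summing over the cover yields $\sum_zw(z,\ell)\lesssim A$. By (11), $w(z,\ell)$ changes by a bounded factor when $\ell$ changes by a factor of at most 2. The claim follows by summing over the $O(\log(1/\delta))$ dyadic scales in $J$. ∎

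**Lemma 12.** *Every point $z$ of unit size satisfies $w(z)\gtrsim\delta^{\overline d/2}$.*

*Proof.* We have $w(z)\ge w(z,1)\ge\nu$, and $a_1(1)\gtrsim\sqrt\delta$ by Lemma 10(b). This settles the claim when $\delta$ is bounded below by a constant. We may therefore assume that $a_1(1)\ge\delta$.

If $m\ge1$, then $a_m\ge\theta$ at $\ell=1$ and $a_m\le\theta$ at $\ell=\delta^{1/\kappa}$. Choose $\ell_*\in J$ with $a_m(\ell_*)=\theta(\ell_*)$. If $m=0$, let $\ell_*=1$. Put
$$b_0=\delta,\qquad b_i=a_i(\ell_*)\quad(i\in[D]),\qquad \Pi=\prod_{i=1}^mb_i.$$
In both cases $b_0\le b_1\le\dots\le b_D\le1$ and $b_m=\theta(\ell_*)$. We prove three lower bounds for $w(z)$.

**1. The scale $\ell_*$.** The first $m$ factors in $w(z,\ell_*)$ equal 1. Each of the next $d$ factors is at least $\theta(\ell_*)/b_i$, and the last is at least $b_D$. By (12),
$$w(z)\ge\ell_*^d\,\theta(\ell_*)^d\,\frac{\Pi\,b_D^2}{\prod_{i=1}^Db_i}=\frac{\delta^d\,\Pi\,b_D^2}\nu\gtrsim\delta^d\,\frac\Pi\nu.\tag{13}$$

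**2. The shortest axis.** Suppose that $m\ge1$, and let $\tau=\ell_*/\sqrt\delta$. Lemma 10(b) gives
$$\delta^\rho\min\{1,\tau^{1-\kappa}\}\lesssim b_1\le\theta(\ell_*)=\delta^\rho\tau^{-\kappa}.$$
This forces $\tau\lesssim1$, and then $b_1\gtrsim\delta^\rho$. Hence $\Pi\gtrsim\delta^{m\rho}$, which also holds for $m=0$. Consequently
$$w(z)\ge\nu\gtrsim\delta^{m\rho}\,\frac\nu\Pi.\tag{14}$$

**3. The scales above $\ell_*$.** For $a\in(0,1]$, let
$$\omega(a,\theta)=\min\{1/a,\max\{1,\theta/a^2\}\}.$$
This function is at least 1 and is nonincreasing in $a$. Since $\ell^{d(2-\kappa)}=(\delta/\theta(\ell))^e$, identity (12) gives
$$w(z,\ell)=\nu\Big(\frac\delta{\theta(\ell)}\Big)^e\prod_{i=1}^D\omega\big(a_i(\ell),\theta(\ell)\big).$$

Let $0\le k\le l\le m$. Choose $\ell\in[\ell_*,1]$ with $\theta(\ell)=b_k$. Then $a_i(\ell)\le b_i$ by (11). Also, $\omega(b_i,b_k)=1/b_i$ for $i\le k$, and $\omega(b_i,b_k)\ge b_k/b_i^2$ for $i>k$. Therefore
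$$w(z)\ge\nu\Big(\frac\delta{b_k}\Big)^e\ \prod_{i=1}^k\frac1{b_i}\ \prod_{i=k+1}^l\frac{b_k}{b_i^2}.\tag{15}$$

Write $b_i=\delta^{\beta_i}$, so that $\beta_0=1$. Let $H$ be the continuous function on $(-\infty,m]$ with $H(t)=t$ for $t\le0$ and slope $\beta_i$ on $[i-1,i]$. Then $\Pi=\delta^{H(m)}$.

Given $l$, take $k=\max\{0,\lceil l-e\rceil\}$. For this choice $H(l-e)=H(k)+(l-e-k)\beta_k$, and (15) becomes
$$w(z)\ge\nu\,\delta^{-E_l},\qquad E_l=2H(l)-e-H(l-e).$$
The function $H-\Sigma$ vanishes on $(-\infty,0]$ and is affine between integers. Its maximum on $(-\infty,m]$ is thus attained at some $l\in\{0,\dots,m\}$. For this $l$, the recursion (6) gives
$$E_l=2(H-\Sigma)(l)-(H-\Sigma)(l-e)\ge(H-\Sigma)(l)\ge H(m)-\Sigma(m).$$
It follows that
$$w(z)\ge\delta^{\Sigma(m)}\,\frac\nu\Pi.\tag{16}$$

Multiplying (13) by the stronger of (14) and (16) yields $w(z)^2\gtrsim\delta^{\overline d}$. ∎

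**Proof of Theorem 5.** Let $Z$ be separated. Let $Z_0$ contain its points with $\operatorname{diam}V_z>1/2$. For $j\ge1$, let $Z_j$ contain those with $2^{-j-1}<\operatorname{diam}V_z\le2^{-j}$. Every cell has diameter at least $2\sqrt\delta$, so only indices with $4^j\delta\le1/4$ occur.

Dilate $\mathcal M$, $\Omega$, the cells and their ellipsoids by $2^j$. This preserves (4), replaces $\delta$ by $4^j\delta$, and gives the packing constant $A=2^{jd}\Lambda$. The set $Z_j$ stays separated, and its points now have unit size. Lemmas 11 and 12, together with $\overline d\ge d$, give
$$|Z_j|\lesssim2^{jd}(4^j\delta)^{-\overline d/2}\log(1/\delta)\le\delta^{-\overline d/2}\log(1/\delta).$$
Hence $|Z|\lesssim\delta^{-\overline d/2}\log^2(1/\delta)$.

Now take a separated set $Z$ of maximal cardinality. Let $x\in[0,1]^D$ have nearest point $z$, so that $x\in V_z$. Some $z'\in Z$ satisfies $\Gamma(z,z')<4\delta$. This follows from maximality if $z\notin Z$, and from $\Gamma(z,z)\le2\delta$ otherwise. Lemma 9(a) gives $\Delta(x,z')\le5(D+1)\delta$. Replacing $\delta$ by $\delta/(5D+5)$ completes the proof. ∎

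### 5.3 Proofs of Lemma 1 and Theorem 4

**Proof of Lemma 1.** Fix $t\in(0,1)$. Let $G_t\subset[0,1]^D$ be the compact set of all points $x=(1-t)y+tv$, where $y\in[0,1]^D$ and $v\in\mathcal M$ is nearest to $y$. For $z\in\mathcal M$, the difference $|x-z|^2-|x-v|^2$ is affine in $x$, so
$$|x-z|^2-|x-v|^2=(1-t)\big(|y-z|^2-|y-v|^2\big)+t|v-z|^2\ge t|v-z|^2.$$
On $G_t$ the projection is therefore unique, and $r_\delta^2\le\delta/t$.

Two such pairs satisfy $\langle y-y',v-v'\rangle\ge0$, which implies $|x-x'|\ge(1-t)|y-y'|$. Thus $x\mapsto y$ is a $(1-t)^{-1}$-Lipschitz map from $G_t$ onto the cube. Consequently
$$\operatorname{Vol}(G_t)\ge(1-t)^D\ge1-Dt.$$
This proves uniqueness almost everywhere, and it gives $\operatorname{Vol}\{r_\delta^2>\lambda\}\le\min\{1,D\delta/\lambda\}$. Integrate over $0<\lambda\le D$. ∎

**Proof of Theorem 4.** Let $Z=\{z_1,\dots,z_K\}$ be the set from Theorem 5. Define the affine functions $\lambda_i(x)=\delta^{-1}(|z_i|^2-2\langle x,z_i\rangle)$, and put
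$$\Phi(x)=\min_{i\in[K]}\big(g(z_i)+\lambda_i(x)\big)-\min_{j\in[K]}\lambda_j(x).$$
By Section 2.3, this is a ReLU net with depth $O(\log(2K))$, with width and parameter count $O(K)$, and with weights $O(1/\delta)$.

Let $i$ and $j$ attain the two minima at $x$. Then
$$g(z_i)\le\Phi(x)\le g(z_j),\qquad \lambda_i(x)-\lambda_j(x)\le1.$$
In particular $\Phi(x)\in[0,1]$. Since $z_j$ is a nearest prototype, we have $\Delta(x,z_j)\le\delta$, and hence $\Delta(x,z_i)\le2\delta$. It follows that $|\Phi(x)-f(x)|\le r_{2\delta}(x)^\alpha$.

For $p\le2/\alpha$, Lemma 1 now gives
$$\|\Phi-f\|_{L_p}\le\|r_{2\delta}\|_{L_2}^\alpha\lesssim\big(\delta\log(1/\delta)\big)^{\alpha/2}.$$
The choice $\delta=c\,\varepsilon^{2/\alpha}/\log(1/\varepsilon)$ yields all the stated bounds. ∎

## 6 Proofs for Section 4

**Proof of Theorem 6(a).** We use two standard estimates, recalled as Lemmas 19 and 20 in [6].

Let $\mathcal H$ be a class of $[0,1]$-valued functions, and let $\mathcal N$ be its covering number at radius $1/N$ in the supremum norm. For a $[0,1]$-valued regression function, least squares over $\mathcal H$ satisfies [16, Lemma 4]
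$$\mathbb E\big(\hat f(X)-f(X)\big)^2\lesssim\inf_{\Phi\in\mathcal H}\mathbb E\big(\Phi(X)-f(X)\big)^2+\frac{1+\log\mathcal N}N.$$
For networks with size bounds $L,W,P,B$, the covering number satisfies
$$\log\mathcal N\lesssim PL\log\big((B+1)(W+1)\big)+P\log(NL).$$

Apply Theorem 4 with $p=2$, which is allowed because $\alpha\le1$. The density of $X$ is bounded, so the risk is at most a constant times
$$\varepsilon^2+N^{-1}\varepsilon^{-\overline d/\alpha}\log^CN.$$
Inserting $\varepsilon=N^{-\alpha/(2\alpha+\overline d)}$ proves the claim. ∎

**Proof of Theorem 6(b).** Take the family from Proposition 8. The Varshamov–Gilbert bound [18, Lemma 2.9] provides at least $2^{K/8}$ vectors $\sigma$ with pairwise Hamming distances at least $K/8$. The corresponding functions satisfy $\|f_\sigma-f_{\sigma'}\|_{L_2}^2\gtrsim\gamma^2$.

All of them take values in $[0,\gamma]$. The Kullback–Leibler divergence between any two laws of the sample is therefore at most $N\gamma^2/2$.

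Choose $h=C_2N^{-2/(2\alpha+\underline d)}$. Then $N\gamma^2/K\asymp C_2^{\alpha+\underline d/2}$. For a small constant $C_2$, every divergence is at most one tenth of the logarithm of the number of hypotheses. Fano's inequality [18, Theorem 2.5] then shows that every estimator has risk
$$\gtrsim\gamma^2\asymp N^{-2\alpha/(2\alpha+\underline d)}$$
at one of these functions. ∎

**Proof of Corollary 7.** If $\kappa=2$ or $D=d+1$, then $m\rho=0$ and $\overline d=d$. Otherwise $\underline d\ge d+\rho>d$. The first statement thus follows from Theorem 6. The second follows from Theorem 6 and Lemma 2. ∎

## References

[1] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, 18, 2022.

[2] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

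[3] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

[4] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[5] F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Stability of boundary measures. arXiv:0706.2153, 2007.

[6] A. Cloninger and T. Klock. ReLU nets adapt to intrinsic dimensionality beyond the target domain. arXiv:2008.02545, 2020. Later retitled *A deep network construction that adapts to intrinsic dimensionality beyond the domain*. Lemma numbers refer to the version with the earlier title.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[8] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93, 1959.

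[9] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, 1948.

[10] Ž. Kereta, T. Klock, and V. Naumova. Nonlinear generalization of the monotone single index model. *Information and Inference*, 10, 2021.

[11] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[12] T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.

[13] R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, 21, 2020.

[14] J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics*, 60, 1954.

[15] T. L. Saidi and A. Kuchibhotla. Locally linear generalized single index regression. arXiv:2611.22011, 2026.

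[16] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48, 2020.

[17] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *Journal of Machine Learning Research*, 24, 2023.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] Y. Wu and M. Maggioni. Conditional regression for the nonlinear single-variable model. arXiv:2411.09686, 2024.

[20] Y. Wu and M. Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275, 2026.
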